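# A TIGHT LOWER BOUND ON THE SIZE OF EXACT LINEAR FORMULATIONS FOR MINIMUM COST FREE MULTIFLOWS

Claude

*Autonomous unpublished manuscript*

Consider an undirected network with $m$ edges and $k$ terminals, in which a maximum free multiflow of minimum cost is sought. For given positive costs, the double covering method reduces this problem to a single-commodity flow in a digraph that can be encoded with $O(m)$ arcs. The digraph, however, depends on the costs. We ask how large a program must be if it is to solve the problem exactly for all costs, with only its objective allowed to change.

We prove that for $k\le m$ the worst-case number of linear inequalities needed is $\Theta(m\log k)$. The lower bound holds for graphs of maximum degree three with unit capacities and costs 0, 1, 2, and it extends to programs whose constraints are arbitrary convex sets of bounded dimension. For a general commodity graph on $k$ terminals with $q$ maximal stable sets, we obtain the worst-case lower bound $\Omega(m\log q)$ when $m$ is at least a constant times $k^2$. In this range, the standard program with one flow for each of a collection of disjoint terminal pairs has optimal size up to a constant factor.

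## 1. Introduction.

Graphs are finite and undirected, and we write $VG$ and $EG$ for the node set and the edge set of $G$. Logarithms are to base 2. A *network* $(G,T,c)$ consists of a graph $G$, a set $T\subseteq VG$ of *terminals* and *capacities* $c\colon EG\to\mathbb Z_+$. A *commodity graph* is a simple graph $H$ on $T$ with at least one edge. An *$H$-path* is a simple path of $G$ whose ends are adjacent in $H$.

A *multiflow* $f$ gives nonnegative weights to the $H$-paths so that the total weight $\zeta^f(e)$ passing through each edge $e$ is at most $c(e)$. Its *value* $v_f$ is the sum of all the weights. For *costs* $a\colon EG\to\mathbb Z_+$, we put $a_f=\sum_e a(e)\zeta^f(e)$. Multiflows for a complete $H$ are called *free*. Two problems will concern us.

(1.1) Among the multiflows of largest value, find one with $a_f$ minimum.

(1.2) For a given $p\in\mathbb Z_+$, find a multiflow with $a_f-pv_f$ minimum.

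Karzanov (1979) proved that in the free case both problems have half-integer optimal solutions; see also Karzanov (1994). The underlying tool is the *double covering*, a digraph built from positive costs and a dual solution. When the dual solution is optimal, the optimal multiflows come from feasible flows of a single commodity in this digraph. Goldberg and Karzanov (1997) combined the construction with capacity and cost scaling and obtained combinatorial polynomial algorithms. Hirai (2015) later gave a scaling algorithm based on discrete convexity, which computes maximum flows in digraphs with $O(km)$ arcs, where $m=|EG|$ and $k=|T|$.

The double covering can be encoded with $O(m)$ arcs however many terminals there are (Remark 2). On the other hand, the algorithms of Goldberg and Karzanov must rebuild it as the dual solution changes. One would like to replace it by a single auxiliary network of comparable size that serves all costs, or at least by a single linear program. We show that this is impossible, and we determine the necessary overhead up to a constant factor.

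To state the result, fix $G,T,c,H$ and one of the two problems. Let $\mathcal F$ be the finite set of its half-integer feasible solutions; for (1.1) these are the half-integer multiflows of largest value. Each choice of $a$ (and $p$) defines an *objective* $\varphi$, with optimum value $\operatorname{opt}(\varphi)$. Consider a convex set

$$Q=\{z\in L:\ \Phi_j(z)\in C_j\ \text{ for } j=1,\dots,R\},\tag{1.3}$$

where $L$ is an affine space of any finite dimension, $\Phi_j\colon L\to\mathbb R^{r_j}$ is an affine map, and $C_j\subseteq\mathbb R^{r_j}$ is convex. We call (1.3) a *formulation* of the problem if there are a point $z_f\in Q$ for each $f\in\mathcal F$ and an affine function $\psi_\varphi$ on $L$ for each objective $\varphi$ such that

$$\psi_\varphi(z_f)=\varphi(f)\ \text{ for all } f\in\mathcal F,\qquad \min_{z\in Q}\psi_\varphi(z)=\operatorname{opt}(\varphi).\tag{1.4}$$

The *size* of the formulation is $\sum_j r_j^2$.

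For a linear program, the size is the number of inequalities; variables and equations are not counted. A flow problem in a fixed auxiliary network, whether directed, bidirected or skew-symmetric, has size at most its number of arcs. The function $\psi_\varphi$ may depend on the costs in any manner, for instance through an optimal dual solution. Apart from the treatment of nonlinear constraints, this is the model of Chan et al. (2016) and Braun et al. (2019).

**THEOREM 1.** *Let the commodity graph be complete.*

(i) *For every network with $m$ edges and $k\ge2$ terminals, each of (1.1) and (1.2) has a linear formulation of size $(2\lceil\log k\rceil+1)m$.*

(ii) *Let $m\ge540$ and $2\le k\le m$. There is a network with at most $m$ edges, at most $k$ terminals, maximum degree three and unit capacities for which every formulation of (1.1) or (1.2) has size $\Omega(m\log k)$. This is so even if (1.4) is required only for costs with values in $\{0,1,2\}$.*

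Part (i) is folklore, and the contribution is (ii). If degrees are unrestricted, $k$ is fixed and $m$ grows, our examples give the bound $(\frac12-o(1))\,m\log k$ (Remark 3).

**REMARK 1.** A second-order cone constraint of dimension $r$ can be expressed by $O(r)$ such constraints of dimension three (Ben-Tal and Nemirovski 2001). So (ii) also bounds the total cone dimension of a second-order cone formulation. It applies likewise to semidefinite programs with blocks of bounded order.

Theorem 1 is closely tied to a result on arbitrary commodity graphs. An *anticlique* of $H$ is an inclusion-wise maximal stable set. Let $q(H)$ be the number of anticliques, and let $b(H)$ be the least number of complete bipartite subgraphs covering the edges of $H$.

**THEOREM 2.** *Let $H$ be a commodity graph with $k$ nodes.*

(i) *For every network with $m$ edges and terminal set $VH$, each of (1.1) and (1.2) has a linear formulation of size $(2b(H)+1)m$.*

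(ii) *For every integer $n\ge\max\{k,6\}$ there is a network with terminal set $VH$, maximum degree three and at most $15n^2$ edges for which every formulation of (1.1) or (1.2) has size at least $\frac1{12}n^2\log q(H)$. Again, costs in $\{0,1,2\}$ suffice.*

The two bounds agree for several broad classes of commodity graphs.

**COROLLARY 3.** *Fix a positive integer $\Delta$, and suppose that*

(a) *each node of $H$ lies in at most $\Delta$ anticliques, or*

(b) *each subgraph $H'$ of $H$ satisfies $|EH'|\le\Delta|VH'|$.*

*Let $m\ge15\max\{|VH|,6\}^2$. Then, in the worst case over networks with at most $m$ edges, the least size of a formulation of (1.1) or (1.2) is $\Theta(m\log q(H))=\Theta(m\,b(H))$. The constants depend only on $\Delta$.*

Case (a) with $\Delta=1$ consists of the complete multipartite graphs. Case (b) includes all planar commodity graphs. In particular, the answer for $h$ disjoint terminal pairs is $\Theta(hm)$.

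As far as we know, the only earlier lower bound for the free multiflow problem is $\Omega(m)$, which comes from the dimension. The study of formulation size through slack matrices goes back to Yannakakis (1991). Fiorini and Pashkovich (2015) proved lower bounds for formulations of matching and traveling salesman polytopes by uncapacitated flows. Fawzi and Parrilo (2013) treated products of small semidefinite cones for the correlation polytope. The work closest in spirit is that of Pelleriti and Pokutta (2026), who passed the dimension bound for another problem with a compact flow formulation, the minimum spanning tree problem.

Our proof has two steps. We first use the zeros of a slack matrix to attach each constraint to a few nodes of the network. We then prove that the constraints attached to one node must have total rank of order $\log q(H)$ times its degree. The logarithm comes from the theorem of Danzer and Grünbaum (1962) on antipodal sets. All our bounds concern the size of exact formulations, and they say nothing about the running time of algorithms that change the auxiliary network as they proceed.

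Section 2 proves the upper bounds and passes from formulations to matrices. Section 3 constructs the networks. The two steps just described occupy §§4 and 5, and §6 completes the proofs.

## 2. Formulations and slack matrices.

We begin with the upper bounds. Splitting the terminals in $O(\log k)$ rounds is a familiar device; cf. Ibaraki et al. (1998) and Li and Panigrahi (2020).

**STATEMENT 2.1.** *Part (i) of Theorems 1 and 2 is true.*

**PROOF.** Let complete bipartite subgraphs with sides $A_j,A'_j$, $j=1,\dots,b$, cover $EH$. Replace each edge of $G$ by two opposite arcs. For each $j$, take a nonnegative function $g_j$ on the arcs that obeys flow conservation outside $A_j\cup A'_j$. The load of an edge is the sum of all the $g_j$ on its two arcs, and we require it to be at most the capacity. This makes $(2b+1)m$ inequalities. Define the cost through the loads, and the value as the sum over $j$ of the net outflow of $g_j$ from $A_j$.

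A multiflow gives a solution with the same cost and value: assign each path to an index $j$ that covers its pair of ends, and direct it from $A_j$ to $A'_j$. Conversely, decompose each $g_j$ into paths and circuits, and keep only the paths from $A_j$ to $A'_j$. The result is a multiflow of no smaller value and no larger cost. So we have a formulation of (1.2). For (1.1), add the equation that fixes the value at its maximum.

If $H$ is complete, number the terminals $0,\dots,k-1$ and split them according to each binary digit. This gives $b=\lceil\log k\rceil$. $\square$

**REMARK 2.** For comparison, consider the double covering in the notation of Goldberg and Karzanov (1997, §2). It has at most $2m$ noncentral arcs. A central node $v$ contributes the uncapacitated arcs $(v^1_s,v^2_t)$ for all distinct $s,t$ in its set $T(v)$ of nearest terminals. These can be simulated by $O(|T(v)|)$ arcs. Take two directed paths running through copies of $T(v)$ in opposite orders, enter each from $v^1_s$ at the position following $s$ (if any), and leave each at position $t$ toward $v_t^2$. Moreover, $|T(v)|$ is at most the degree of $v$, since the node preceding $v$ on a shortest path from $s\in T(v)$ has $s$ as its only nearest terminal. Hence $O(m)$ arcs suffice for any one positive cost function.

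The next statement adapts the factorization theorem of Yannakakis (1991) and its conic version by Gouveia et al. (2013).

**STATEMENT 2.2.** *Let (1.3) satisfy (1.4) for a finite set of objectives that have a common optimal solution $f_0\in\mathcal F$. Then the matrix with entries $\varphi(f)-\operatorname{opt}(\varphi)$, indexed by $f\in\mathcal F$ and by these objectives $\varphi$, is a sum $M_1+\dots+M_R$ of nonnegative matrices with $\operatorname{rank}M_j\le r_j$.*

**PROOF.** Let $C'_j\subseteq C_j$ be the convex hull of the points $\Phi_j(z_f)$, $f\in\mathcal F$. It is a polytope. Replacing each $C_j$ by $C'_j$ in (1.3), we obtain a polyhedron $Q'\subseteq Q$ containing all the points $z_f$. The function $\psi_\varphi-\operatorname{opt}(\varphi)$ is nonnegative on $Q'$. By the affine form of Farkas' lemma,

$$\psi_\varphi(z)-\operatorname{opt}(\varphi)=\mu_\varphi+\sum_j h_{j,\varphi}(\Phi_j(z))\qquad\text{for all }z\in L,\tag{2.1}$$

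where $\mu_\varphi\ge0$ and $h_{j,\varphi}$ is an affine function that is nonnegative on $C'_j$.

At $z=z_{f_0}$ the left side is zero. Hence $\mu_\varphi=0$ and $h_{j,\varphi}(\Phi_j(z_{f_0}))=0$ for every $j$. Put $M_j(f,\varphi)=h_{j,\varphi}(\Phi_j(z_f))$. This number is nonnegative, and it is the inner product of the gradient of $h_{j,\varphi}$ with the vector $\Phi_j(z_f)-\Phi_j(z_{f_0})\in\mathbb R^{r_j}$. So $\operatorname{rank}M_j\le r_j$. $\square$

## 3. The network.

Fix a commodity graph $H$ on $T$. Put $k=|T|$, $q=q(H)$ and $\lambda=\log q$. Since $H$ has an edge, $1\le\lambda\le k$. Let $n\ge6$ and $d\ge1$ be integers.

The graph $G_0$ has five disjoint sets of nodes: the terminals $T$, a set $\bar T=\{\bar s:s\in T\}$, two sets $X$ and $U$ of size $n$, and a set $Y=\{y_1,\dots,y_d\}$. Its edges are

- $s\bar s$ for each $s\in T$;
- all pairs within $\bar T$;
- all pairs with one node in $\bar T\cup U$ and the other in $X\cup Y$.

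Thus

$$|EG_0|=k(k+1)/2+(k+n)(n+d).\tag{3.1}$$

To obtain a graph $G$ of maximum degree three, replace each nonterminal node of degree $\delta$ by a path with $\delta$ nodes, and give one of its incident edges to each of them. Then $|EG|\le3|EG_0|$. The new edges will always have cost zero, and each simple path of $G_0$ between terminals extends to a simple path of $G$ of the same cost. We therefore describe paths and costs in $G_0$. Everything in §§3–5 holds for both graphs.

*Paths.* Let $I,J$ be distinct anticliques. Choose $s\in I-J$. By the maximality of $J$, the node $s$ has a neighbor $t\in J$ in $H$. Fix such $s,t$ for each ordered pair $(I,J)$. For $x\in X$, $u\in U$ and $1\le i\le d$, the tuple $(I,J,x,u,i)$ is called a *row*. It determines the $H$-path

$$P=(s,\bar s,x,u,y_i,\bar t,t).\tag{3.2}$$

*Costs.* Take a star with edges of length one, center $o$, one leaf for each terminal, and one further leaf $*$. For an anticlique $K$ and a set $S\subseteq X\cup U\cup Y$, map $VG_0$ to the star as follows:

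- the nodes $s,\bar s$ with $s\in K$, and the nodes of $S$, go to $*$;
- the nodes $s,\bar s$ with $s\in T-K$ go to the leaf of $s$;
- all other nodes go to $o$.

The cost of an edge is the distance between the images of its ends, so it is 0, 1 or 2. Since $K$ is stable, the ends of an $H$-path go to different leaves. Therefore,

(3.3) every $H$-path has cost at least 2.

A *column* is a tuple $(K,x',u',i')$, where $K$ is an anticlique, $x'\in X$, $u'\in U$ and $1\le i'\le d$. It determines the cost function $a$ given by $K$ and

$$S=\{x',u'\}\cup\{y_1,\dots,y_{i'-1}\}.$$

Let $M$ be the matrix whose entry for a row with path $P$ and a column with cost function $a$ is $(a(P)-2)/2$. It is nonnegative by (3.3).

**STATEMENT 3.1.** *The entry of $M$ in row $(I,J,x,u,i)$ and column $(K,x',u',i')$ is*

(i) *zero if $u\ne u'$, $x\ne x'$ and $i\ge i'$;*

(ii) *one if $u=u'$, $x\ne x'$ and $i\ge i'$;*

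(iii) *at most one if $u=u'$;*

(iv) *zero if $u=u'$, $K=I$ and $x=x'$;*

(v) *zero if $u=u'$, $K=J$ and $i<i'$.*

**PROOF.** The ends of $P$ go to leaves, and $y_i\in S$ if and only if $i<i'$. The images of $x,u,y_i$ are $o,o,o$ in case (i) and $o,*,o$ in case (ii). So $a(P)$ equals 2 and 4, respectively.

Now let $u=u'$, and cut $P$ at $u$. The image of each half goes from a leaf to $*$ by way of $o$ or $*$. Hence each half costs at most 2, which gives (iii). In case (iv), all of $s,\bar s,x,u$ go to $*$, so the first half costs nothing. In case (v), the same is true of $u,y_i,\bar t,t$ and the second half. $\square$

*Capacities.* We use two choices.

(C1) $H$ is arbitrary. The capacity of $s\bar s$ is the degree of $s$ in $H$, and all other edges have capacity $k$.

(C2) $H$ is complete, and all capacities are one.

**STATEMENT 3.2.** *Under (C1) or (C2), let (1.3) be a formulation of (1.1) or (1.2) for the costs with values in $\{0,1,2\}$. Then*

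$$M=M_1+\dots+M_R,\qquad M_j\ge0,\qquad\operatorname{rank}M_j\le r_j.\tag{3.4}$$

**PROOF.** In each case we give a multiflow $f_0$ that is optimal for all columns. We also give, for each row, a member of $\mathcal F$ whose excess over the optimum is a fixed positive multiple of $a(P)-2$. The claim then follows from Statement 2.2 by selecting rows and scaling.

For (1.2), take $p=2$. By (3.3), $f_0=0$ is optimal. One unit of flow along $P$ is feasible, and its objective value is $a(P)-2$.

For (1.1), call $(s,\bar s,\bar t,t)$ the *direct path* for $st\in EH$. It costs exactly 2 for every column. By (3.3), a multiflow of largest value that uses only direct paths is optimal.

Under (C1), let $f_0$ send one unit along every direct path. It saturates all the edges $s\bar s$, so its value is largest. Moving the unit between $s$ and $t$ to the path $P$ of (3.2) preserves feasibility and value, and increases the cost by $a(P)-2$.

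Under (C2), order the terminals cyclically and send half a unit along the direct path from each terminal to the next. (For $k=2$, the same path is used twice.) Each node of $G_0$ is met by at most two of these half-units, so the unit capacities are respected, also in $G$. All edges $s\bar s$ are saturated. Thus every cyclic order gives an optimal multiflow, and we take any of them as $f_0$. For a given row, choose an order in which $t$ follows $s$, and move the corresponding half-unit to $P$. Each node is still met at most twice, the value is unchanged, and the cost increases by $(a(P)-2)/2$. $\square$

It remains to bound $\sum r_j^2$ for a decomposition (3.4). The matrix $M$ itself has rank at most $|EG_0|+1$, so the nonnegativity of the summands has to be used.

## 4. Localization.

Call an entry *private to $u\in U$* if it is as in Statement 3.1(ii) with middle node $u$. In other words, the path $P$ meets the set $S$ in $u$ alone. We say that an index $j$ is *attached to $u$* if $M_j$ is nonzero at some entry private to $u$.

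**STATEMENT 4.1.** *The index $j$ is attached to at most $2r_j$ nodes.*

**PROOF.** Let $j$ be attached to distinct nodes $u_1,\dots,u_h$. For each $\alpha$, choose an entry private to $u_\alpha$ at which $M_j$ is nonzero. Denote its row and column by

$$\sigma_\alpha=(I_\alpha,J_\alpha,x_\alpha,u_\alpha,i_\alpha),\qquad \tau_\alpha=(K_\alpha,x'_\alpha,u_\alpha,i'_\alpha).$$

Then $x_\alpha\ne x'_\alpha$ and $i_\alpha\ge i'_\alpha$. We may number the nodes so that $i'_1\ge\dots\ge i'_h$.

Identify the elements of $X$ with distinct real numbers, and define the $h\times h$ matrix

$$Z(\alpha,\beta)=(x_\alpha-x'_\beta)\,M_j(\sigma_\alpha,\tau_\beta).$$

It is the difference of two matrices obtained from a submatrix of $M_j$, one by scaling the rows and the other by scaling the columns. So $\operatorname{rank}Z\le2r_j$.

The diagonal entries of $Z$ are nonzero. Let $\alpha<\beta$. Then $u_\alpha\ne u_\beta$ and $i_\alpha\ge i'_\alpha\ge i'_\beta$. If $x_\alpha=x'_\beta$, the first factor of $Z(\alpha,\beta)$ vanishes. Otherwise $M(\sigma_\alpha,\tau_\beta)=0$ by Statement 3.1(i), and the second factor vanishes because $0\le M_j\le M$. Thus $Z$ is triangular and nonsingular, whence $h\le2r_j$. $\square$

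For $u\in U$, add up the matrices $M_j$ with $j$ attached to $u$, and keep only the rows and columns whose middle node is $u$. Call the result the *local matrix* $N_u$. Statement 4.1 gives

$$\sum_{u\in U}\operatorname{rank}N_u\ \le\ \sum_{u\in U}\ \sum_{j\text{ attached to }u}r_j\ \le\ 2\sum_jr_j^2.\tag{4.1}$$

Each entry of $N_u$ lies between zero and the corresponding entry of $M$. At an entry private to $u$ the two are equal, since the omitted summands vanish there.

## 5. Rank of a local matrix.

Fix $u\in U$ and omit it from the notation. Put $N=N_u$ and $\rho=\operatorname{rank}N$. By Statement 3.1 and the end of §4, the entry $N(I,J,x,i;\,K,x',i')$ has the following properties:

(5.1)

- (i) it lies in $[0,1]$;
- (ii) it is one if $x\ne x'$ and $i\ge i'$;
- (iii) it is zero if $K=I$ and $x=x'$;
- (iv) it is zero if $K=J$ and $i<i'$.

We use nothing else about $N$. The argument turns on the entries with $K=J$, $x=x'$ and $i=i'$, which (5.1) leaves undetermined. If many of them differ from one, we find a large triangular matrix. If few do, we find many large antipodal sets.

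Call an anticlique $J$ *bad* at the pair $(x,i)$ if $N(I,J,x,i;\,J,x,i)<1$ for some $I\ne J$, and *good* otherwise.

**STATEMENT 5.1.** *Each anticlique is bad at no more than $\rho+d$ pairs.*

**PROOF.** Fix $J$. For each pair $(x,i)$ at which $J$ is bad, choose an anticlique $I(x,i)$ that witnesses this. Define a square matrix, indexed by these pairs, by

$$Z\big((x,i),(x',i')\big)=[i\ge i']-N\big(I(x,i),J,x,i;\,J,x',i'\big),$$

where $[i\ge i']$ is one if $i\ge i'$ and zero otherwise. The matrix formed by the first terms has at most $d$ different rows. Hence $\operatorname{rank}Z\le d+\rho$.

If $i<i'$, both terms are zero, by (5.1)(iv). If $i=i'$ and $x\ne x'$, both are one, by (5.1)(ii). The diagonal entries are positive by the choice of $I(x,i)$. So $Z$ is triangular and nonsingular when the pairs are listed in nondecreasing order of $i$. $\square$

The following is the Danzer–Grünbaum bound on antipodal sets, in matrix form. We recall their volume argument.

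**STATEMENT 5.2 (DANZER AND GRÜNBAUM 1962).** *Let $B$ be a matrix with $g\ge1$ columns and entries in $[0,1]$. Suppose that for any two columns there is a row in which one of them has entry 1 and the other has entry 0. Then $\operatorname{rank}B\ge\log g$.*

**PROOF.** We may assume $g\ge2$. Let $\Pi$ be the convex hull of the columns, and let $\delta\le\operatorname{rank}B$ be its dimension. For each column $\beta$, the polytope $\Pi_\beta=\frac12(\Pi+\beta)$ is contained in $\Pi$ and has $2^{-\delta}$ times its $\delta$-dimensional volume.

Take two columns $\beta,\beta'$ and a coordinate equal to 1 on $\beta$ and to 0 on $\beta'$. This coordinate is at least $\frac12$ on $\Pi_\beta$, at most $\frac12$ on $\Pi_{\beta'}$, and not constant on $\Pi$. So $\Pi_\beta\cap\Pi_{\beta'}$ has volume zero. It follows that $g2^{-\delta}\le1$. $\square$

**STATEMENT 5.3.** $\displaystyle\rho\ge\frac{(n-3)\,d\lambda}{d+2\lambda}.$

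**PROOF.** Fix $i$, and consider the entries $1-N(I,J,x,i;\,K,x',i)$. They form a matrix of rank at most $\rho+1$. By (5.1)(ii) it is block diagonal, with one block $B_{x,i}$ for each $x\in X$. The rows of a block are indexed by the pairs $(I,J)$, and its columns by the anticliques $K$. Summing over $i$, we obtain

$$\sum_{x,i}\operatorname{rank}B_{x,i}\le d(\rho+1).\tag{5.2}$$

Let $g(x,i)$ be the number of anticliques that are good at $(x,i)$, and suppose that $I,J$ are two of them. Row $(I,J)$ of $B_{x,i}$ has entry 1 in column $I$, by (5.1)(iii). It has entry 0 in column $J$, because $J$ is good. All entries lie in $[0,1]$. So Statement 5.2 applies to the good columns, and $\operatorname{rank}B_{x,i}\ge\log g(x,i)$ whenever $g(x,i)\ge1$.

By concavity, $\log g\ge\lambda(g-1)/(q-1)$ for $1\le g\le q$. Therefore,

$$\operatorname{rank}B_{x,i}\ge\lambda\left(1-\frac{q-g(x,i)}{q-1}\right).\tag{5.3}$$

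This also holds when $g(x,i)=0$, since the right side is then negative.

Statement 5.1 gives

$$\sum_{x,i}\big(q-g(x,i)\big)\le q(\rho+d)\le2(q-1)(\rho+d).$$

Adding (5.3) over the $nd$ pairs and using (5.2), we get

$$d(\rho+1)\ge\lambda\big(nd-2(\rho+d)\big).$$

Since $\lambda\ge1$, this implies $(d+2\lambda)\rho\ge d\lambda(n-2)-d\ge d\lambda(n-3)$. $\square$

## 6. Lower bounds and their tightness.

Statements 3.2 and 5.3, together with (4.1), show that every formulation for the networks of §3 has size

$$\sum_jr_j^2\ \ge\ \frac{n(n-3)}2\cdot\frac{d\lambda}{d+2\lambda}.\tag{6.1}$$

**PROOF OF THEOREM 2(ii).** Take the graph $G$ with $d=n$ and the capacities (C1). Since $k\le n$, (3.1) gives $|EG_0|\le5n^2$, so $|EG|\le15n^2$. We have $d+2\lambda\le3d$ because $\lambda\le k\le d$, and $n-3\ge n/2$ because $n\ge6$. Hence the right side of (6.1) is at least $n^2\lambda/12$. $\square$

**PROOF OF THEOREM 1(ii).** Put $n=d=\lfloor\sqrt{m/15}\rfloor$. Then $n\ge6$ and $15n^2\le m\le21n^2$. Let $H$ be the complete graph on $k'=\min\{k,n\}$ terminals, so that $q(H)=k'$. Take the graph $G$ with the capacities (C2). As in the preceding proof, $G$ has at most $m$ edges, and every formulation has size at least $\frac1{12}n^2\log k'$.

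Finally, $k\le m\le21n^2\le n^4$ implies $\log k'\ge\frac14\log k$. The size is therefore at least $(m\log k)/1008$. $\square$

**PROOF OF COROLLARY 3.** Write $q=q(H)$ and $b=b(H)$. Theorem 2, with $n=\lfloor\sqrt{m/15}\rfloor$, places the worst-case size between $\Omega(m\log q)$ and $O(mb)$. So it suffices to prove $b=O(\log q)$.

(a) Color the anticliques red or blue, independently and with equal probabilities. Let $A$ be the set of terminals all of whose anticliques are red, and $A'$ the set of those all of whose anticliques are blue. A node of $A$ and a node of $A'$ lie in no common anticlique, so they are distinct and adjacent.

The ends of an edge of $H$ lie in disjoint sets of at most $\Delta$ anticliques. Thus the edge joins $A$ to $A'$ with probability at least $4^{-\Delta}$. This event depends only on the two sets, for which there are at most $q^{2\Delta}$ possibilities. Consequently, $\lfloor2\Delta4^\Delta\ln q\rfloor+1$ independent colorings cover all edges with positive probability.

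(b) Take a maximum matching of $H$, with $\nu$ edges. The stars at its $2\nu$ ends cover $EH$, so $b\le2\nu$. Form a graph on the $\nu$ matching edges, joining two of them when an edge of $H$ connects them. This graph has at most $2\Delta\nu$ edges, so by Turán's theorem it has a stable set of size $\mu\ge\nu/(4\Delta+1)$.

That set is an induced matching of $H$. Choosing one end of each of its edges and extending the choice to an anticlique, we obtain $2^\mu$ different anticliques. Hence $b\le2(4\Delta+1)\log q$. $\square$

**REMARK 3.** Let $H$ be complete and $k$ fixed. Take the graph $G_0$ with unit capacities and $d=\lceil\sqrt n\rceil$, and let $n$ grow. Then $m=(1+o(1))n^2$, and (6.1) gives size at least $(\frac12-o(1))\,m\log k$.

**REMARK 4.** The double covering is defined for positive costs, whereas §3 uses zero costs. The lower bounds for (1.1) remain true if (1.4) is required for all positive integer costs instead.

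To see this, let $a$ be the cost function of a column. Apply (2.1) to the costs $\ell a+1$, $\ell=1,2,\dots$, evaluate at the points $z_f$, and divide by $\ell$. The left sides tend to the excess of $a_f$ over the optimum for $a$. The terms on the right are nonnegative, hence bounded, so they converge along a subsequence. The $j$th term stays in the linear space of functions $f\mapsto h(\Phi_j(z_f))$ with $h$ affine, and so does its limit. The remainder of the proof of Statement 2.2 applies to these limits and yields (3.4).

**REMARK 5.** The bound (6.1) also holds for the fractional multicut problem on $G$ or $G_0$: minimize $c\cdot\gamma$ over $\gamma\ge0$ subject to $\gamma(P)\ge1$ for all $H$-paths $P$. For complete $H$, this is the path relaxation of the multiway cut problem. Here $c$ is the varying objective, and $\mathcal F$ consists of the feasible $\gamma$ with values in $\{0,\frac12,1\}$.

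Indeed, let $c$ range over the incidence vectors of the paths (3.2). Each has optimum 1, and a common optimal solution is half of any cost function of §3 with $S=\emptyset$. Each column gives the feasible solution $\gamma=a/2$, whose excess is the entry of $M$. So Statement 2.2 again yields (3.4), after transposition.

Several questions remain open. The proof of Statement 4.1 needs exact zeros, and so it does not cover formulations that approximate the optimum within a constant factor. The networks of §3 are not planar, and we do not know whether planar networks admit formulations of size $O(m)$ in the free case. For commodity graphs outside Corollary 3, we have not determined where the worst-case size per edge lies between $\log q(H)$ and $b(H)$.
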